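\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm}
\usepackage{algorithmic,algorithm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\Div}{div}
\newcommand{\norm}[2][]{\|{#2}\|_{#1}}
\newcommand{\scp}[2]{\langle{#1},\, {#2}\rangle}
\newcommand{\NN}{\mathbf{N}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\bigO}{\mathcal{O}}

\title{A sharp threshold for the number of operator applications in
  $\ell^1$-minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We determine how often a linear operator $K$ has to be applied in
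  order to minimize $\frac12\norm{Ku-g}^2+\alpha\norm[1]{u}$ over
  $\ell^2$, when $g\neq0$ lies in an infinite dimensional Hilbert space
  and only $\norm{K}\leq1$ is known. Arithmetic is exact and is not
  counted. The answer is $m=\lceil\norm{g}^2/\alpha^2\rceil-1$.

  The homotopy method with stored columns always finds an exact
  minimizer with at most $m$ applications of $K$ and $m+1$ applications
  of $K^*$. No algorithm achieves this with $m-1$ applications of $K$.
  For every algorithm which uses only $m-2$ there is an injective $K$ on
  which the expected relative distance to the minimizer exceeds
  $1-m^{-1/2}$, which is nearly the error of returning zero. Both lower
  bounds allow randomization and any fixed number of applications of
  $K^*$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let $H$ be a real, separable, infinite dimensional Hilbert space, and
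fix $g\in H\setminus\{0\}$ and $\alpha>0$. For bounded linear operators
$K:\ell^2\to H$ we study the cost of solving
\begin{equation}
  \label{eq:problem}
  \min_{u\in\ell^2}\Psi(u),\qquad
  \Psi(u)=\tfrac12\norm{Ku-g}^2+\alpha\norm[1]{u}.
\end{equation}
Lorenz~\cite{lorenz} proposed a projection proximal-point algorithm for
this problem. His main result, \cite[Theorem~4.3]{lorenz}, states that
the iterates converge $Q$-linearly in norm if $K$ has the finite basis
injectivity (FBI) property, i.e.~if $K$ is injective on finitely
supported sequences. The factor of convergence depends on the
conditioning of certain columns of $K$, and the work in the inner loop
is not estimated. Parameter choice rules and better inner solvers are
suggested there as ways to improve the method.

The aim of this article is to find out how much any such improvement can
guarantee when nothing is known about the conditioning. We measure work
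by applications of $K$. For the operators with $\norm{K}\leq 1$ and
\[
m=\bigl\lceil\norm{g}^2/\alpha^2\bigr\rceil-1
\]
we prove the following.
\begin{itemize}
\item With $m$ applications of $K$ and $m+1$ applications of $K^*$ one
  can always compute an exact minimizer. Neither the FBI property nor
  strict complementarity is needed (Theorem~\ref{thm:upper}).
\item If $m\geq1$, every algorithm with $m-1$ applications of $K$ misses
  the minimizer almost surely for some injective $K$
  (Theorem~\ref{thm:exact}).
\item If $m\geq2$, every algorithm with $m-2$ applications of $K$ has
  expected relative error larger than $1-m^{-1/2}$ for some injective
  $K$ (Theorem~\ref{thm:approx}).
\end{itemize}
In the lower bounds the algorithm may be randomized and may apply $K^*$
any fixed number of times. Hence, for small $\alpha$ the best possible
worst-case error stays close to its initial value and then falls to zero
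within two applications of $K$. We prove the same statements, with
another explicit $m$, for classes of smoothing operators.

Linear convergence in infinite dimensions is also known for iterated
soft-thresholding, under the FBI property~\cite{bredieslorenz} and even
for all bounded operators~\cite{garrigos}, again with a factor which
depends on the problem. The algorithm behind our upper bound is the
well-known homotopy method~\cite{osborne,efron}, combined with the
storage of columns of $K^*K$ as in~\cite{friedman}. The number of steps
of this method can be exponential in the number of
variables~\cite{mairalyu}. We bound the number of \emph{different}
columns it uses. The tool is the Lipschitz continuity of the dual
solution path, which has been used for screening in~\cite{wang}. The
corresponding bound for the support of a single minimizer is folklore.

The complexity of linear equations in terms of operator applications is
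a classical subject~\cite{nemirovsky}. For convex quadratics on the
$\ell^1$-ball, Ouyang~\cite{ouyang} recently obtained the rate
$\bigO(n^{-3})$; see~\cite{loginov,martinezrubio} for smooth convex
functions. These rates concern functional values and do not control the
distance to the minimizer. For randomized algorithms it is shown
in~\cite{braverman} that accurate regression in $d$ variables needs a
number of queries of order $d$. In~\cite{derezinski} one finds bounds in
terms of the condition number, and a proof that $d$ products are needed
for a $d\times d$ system if the transpose is not available. We take from
these works and from~\cite{simchowitz} the idea of using the part of a
random matrix which the queries have not seen. To lose no constant
factor, and to allow for the adjoint, we concentrate the random matrix
near a curved hypersurface and show that adaptive queries cannot detect
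a small shift of this hypersurface. We are not aware of an earlier
result which gives the exact complexity of~\eqref{eq:problem} or the
abrupt transition of the error.

Section~\ref{sec:upper} fixes the model of computation and proves the
upper bound. Section~\ref{sec:gauss} treats an auxiliary problem for
Gaussian matrices, from which we derive the lower bounds in
Section~\ref{sec:lower}. Section~\ref{sec:conclusion} discusses the
scope of the results.

\section{Exact minimization with finitely many applications}
\label{sec:upper}

In this section we first describe the operators and the algorithms under
consideration. Then we estimate the cost of the homotopy method.

\subsection{Operators and algorithms}
\label{sec:model}

Let $\norm[X]{\cdot}$ be a norm on the finitely supported sequences
which is monotone, i.e.~$|\xi_i|\leq|\xi'_i|$ for all $i$ implies
$\norm[X]{\xi}\leq\norm[X]{\xi'}$. We extend it to $\ell^2$, with values
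in $[0,\infty]$, by taking the supremum over all finite truncations. Let
$\KK$ be the class of bounded linear operators $K:\ell^2\to H$ with
\[
\norm[X]{K^*h}\leq\norm{h}\quad\text{for all }h\in H.
\]
We write $\one_I$ for the indicator sequence of
$I\subset\NN=\{1,2,\dots\}$, set
\begin{equation}
  \label{eq:m}
  m=\sup\bigl\{|I|\ :\ I\text{ finite},\
  \alpha\norm[X]{\one_I}<\norm{g}\bigr\}
\end{equation}
and assume that $m$ is finite.

For the $\ell^2$-norm, $\KK$ consists of the operators with
$\norm{K}\leq1$ and $m$ is the number from the introduction. The norm
$\norm[X]{\xi}^2=\sum_i i^{2s}\xi_i^2$ with $s>0$ describes smoothing
operators. In this case $m$ is the largest integer with
$\sum_{i\leq m}i^{2s}<\norm{g}^2/\alpha^2$.

\begin{definition}
  \label{def:algorithm}
  A \emph{deterministic algorithm of type $(n,M)$} makes at most $n$
  queries $u\mapsto Ku$ and at most $M$ queries $h\mapsto K^*h$, in any
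  order, and returns some $\hat u\in\ell^2$. The kind and the argument of
  each query, and the output, are arbitrary Borel functions of the
  previous answers. In a \emph{randomized} algorithm they also depend,
  jointly measurably, on a random seed whose law does not depend on $K$.
\end{definition}

The algorithm may depend on $g$, $\alpha$ and $X$. Its queries are not
restricted to the span of earlier answers.

\subsection{The homotopy method with stored columns}
\label{sec:homotopy}

We describe the method by projections in $H$, which avoids assumptions
on general position. For $I\subset\NN$ consider the closed convex set
\[
C_I=\{h\in H\ :\ |(K^*h)_i|\leq1\text{ for all }i\in I\}
\]
and let $\theta_I(t)$ be the projection of $tg$ onto $C_I$. We abbreviate
$\theta=\theta_\NN$. Since projections are non-expansive, these curves
start at $0$ and are Lipschitz continuous with constant $\norm{g}$. This
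limits the number of constraints which the curve $\theta$ can touch.

\begin{lemma}
  \label{lem:touch}
  Let $K\in\KK$ and let $I$ be finite. If for every $i\in I$ there is a
  time $t_i\in[0,1/\alpha[$ with $|(K^*\theta(t_i))_i|=1$, then
  $|I|\leq m$.
\end{lemma}
\begin{proof}
  Arrange the times as $s_1\leq\dots\leq s_k$ and put $s_0=0$. Because
  $\theta(0)=0$, we have componentwise
  \[
  \one_I\leq\sum_{j=1}^k\bigl|K^*(\theta(s_j)-\theta(s_{j-1}))\bigr|.
  \]
  Monotonicity of the norm and the triangle inequality give
  \[
  \norm[X]{\one_I}\leq\sum_{j=1}^k\norm{\theta(s_j)-\theta(s_{j-1})}
  \leq s_k\norm{g}<\norm{g}/\alpha.\qedhere
  \]
\end{proof}

For finite $I$ the curve $\theta_I$ is determined by the columns $Ke_i$,
$i\in I$, and $\theta_I(t)-tg$ lies in their span. Hence, once these
columns, their images under $K^*$ and $K^*g$ are stored, we know
$K^*\theta_I(t)$ for all $t$ without further queries. This leads to
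Algorithm~\ref{alg:homotopy}.

\begin{algorithm}
  \caption{Homotopy method with stored columns}
  \label{alg:homotopy}
  \begin{algorithmic}[1]
    \REQUIRE $g\in H$, $\alpha>0$
    \STATE Set $I\leftarrow\emptyset$. Query and store $K^*g$.
    \LOOP
    \STATE Calculate from the stored vectors
    \[
    t_I=\max\{t\in[0,1/\alpha]\ :\
    \norm[\infty]{K^*\theta_I(s)}\leq1\text{ for all }s\in[0,t]\}.
    \]
    \IF{$t_I=1/\alpha$}
    \STATE Stop and return the element of least norm among the
    minimizers of $\Psi$ over the sequences supported in $I$.
    \ENDIF
    \STATE Take the smallest $i\notin I$ with
    $|(K^*\theta_I(t_I))_i|=1$.
    \STATE Query and store $Ke_i$ and $K^*Ke_i$. Set
    $I\leftarrow I\cup\{i\}$.
    \ENDLOOP
  \end{algorithmic}
\end{algorithm}

\begin{theorem}
  \label{thm:upper}
  For every $K\in\KK$, Algorithm~\ref{alg:homotopy} returns a solution
  of~\eqref{eq:problem} after at most $m$ applications of $K$ and at most
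  $m+1$ applications of $K^*$.
\end{theorem}
\begin{proof}
  Suppose that $t_I<1/\alpha$. The continuous function
  $t\mapsto\sup_{i\notin I}|(K^*\theta_I(t))_i|$ is at most $1$ at $t_I$
  and exceeds $1$ at points arbitrarily close to $t_I$. So it equals $1$
  at $t_I$. The supremum is attained because $K^*\theta_I(t_I)\in\ell^2$,
  and hence the new index $i$ exists. Moreover, $\theta_I(t_I)$ lies in
  $C_\NN\subset C_I$ and therefore equals $\theta(t_I)$. Thus every set
  $I$ produced by the algorithm satisfies the assumption of
  Lemma~\ref{lem:touch}, and at most $m$ indices are added.

  Let $u$ be the output and $r=g-Ku$. With $\Sign$ denoting the
  subdifferential of the absolute value, optimality on $I$ means
  $(K^*r)_i\in\alpha\Sign(u_i)$ for $i\in I$. Hence $r/\alpha\in C_I$,
  and for all $h\in C_I$
  \[
  \scp{g-r}{h-r/\alpha}=\scp{u}{K^*h}-\norm[1]{u}\leq0.
  \]
  This shows $r/\alpha=\theta_I(1/\alpha)$. Since $t_I=1/\alpha$, we get
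  $\norm[\infty]{K^*r}\leq\alpha$. So $(K^*r)_i\in\alpha\Sign(u_i)$ holds
  for all $i\in\NN$, and $u$ minimizes $\Psi$.
\end{proof}

\section{Adaptive queries to a Gaussian matrix}
\label{sec:gauss}

In this section $G$ is a $D\times d$ matrix with independent standard
Gaussian entries, and $\RR^{D\times d}$ carries the Frobenius inner
product. We consider deterministic algorithms which query $G$ and $G^*$
as in Definition~\ref{def:algorithm}. By adding queries with argument
zero we may assume that an algorithm of type $(n,M)$ makes exactly $n+M$
queries.

\subsection{The unobserved block}
\label{sec:block}

Let $V_k\subset\RR^d$ and $W_k\subset\RR^D$ be the spans of the vectors
to which $G$ and $G^*$, respectively, have been applied in the first $k$
queries. We put
\[
L_k=\{Z\in\RR^{D\times d}\ :\ Z|_{V_k}=0,\ Z^*|_{W_k}=0\}.
\]
The orthogonal projection of $G$ onto $L_k$ is
$G^{(k)}=P_{W_k^\perp}GP_{V_k^\perp}$. The following fact is standard,
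compare~\cite{simchowitz,braverman}.

\begin{lemma}
  \label{lem:block}
  The first $k$ answers determine $L_k$ and $G-G^{(k)}$. Conditionally on
  these answers, $G^{(k)}$ is a standard Gaussian vector in $L_k$.
\end{lemma}
\begin{proof}
  This is clear for $k=0$. Assume it for $k$ and condition on the first
  $k$ answers. Then the next query and $L_{k+1}$ are fixed. The new answer
  is a known vector plus the image of $G^{(k)}$ under a linear map on
  $L_k$ with kernel $L_{k+1}$. Knowing it is equivalent to knowing the
  component of $G^{(k)}$ orthogonal to $L_{k+1}$, and this component is
  independent of the component in $L_{k+1}$.
\end{proof}

We also need an estimate for small probabilities which is uniform with
respect to the subspace.

\begin{lemma}
  \label{lem:volume}
  Let $\Omega\subset\RR^{D\times d}$ be a closed ball, let $B,s>0$, and
  let $\Phi:\Omega\to\RR^p$ have a $B$-Lipschitz derivative. Let $Y$ be a
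  fixed matrix plus a standard Gaussian vector in a linear subspace $L$.
  Let $S$ be the set of points in $\Omega$ at which the $p$-th singular
  value of $\Phi'|_L$ is at least $s$. Then for every Borel set
  $E\subset\RR^p$ with Lebesgue measure $|E|$ it holds that
  \[
  \PP(Y\in S,\ \Phi(Y)\in E)\leq C|E|,
  \]
  where $C$ depends only on $\Omega$, $p$, $B$ and $s$.
\end{lemma}
\begin{proof}
  Cover $S$ by a bounded number of balls of radius $s/(2B)$ with centers
  in $S$. For such a ball with center $Y_0$ choose a $p$-dimensional
  subspace $L'\subset L$ on which $\norm{\Phi'(Y_0)Z}\geq s\norm{Z}$. If
  $Y_1,Y_2\in\Omega$ lie in this ball and $Y_1-Y_2\in L'$, then
  $\norm{\Phi(Y_1)-\Phi(Y_2)}\geq\frac s2\norm{Y_1-Y_2}$. Within the ball,
  each translate of $L'$ therefore meets $\Phi^{-1}(E)$ in a set of
  $p$-dimensional measure at most $(2/s)^p|E|$. It remains to integrate
  over the other directions of $L$, which have a bounded range, and to use
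  that the Gaussian density is at most $1$.
\end{proof}

\subsection{The distance of one column from the others}
\label{sec:distance}

Fix $d\geq1$ and $M\geq0$, and let $D=M+d+1$. For injective $G$ we set
$A=G^*G$ and consider
\[
F(G)=\min\{\norm{Gy}^2\ :\ y\in\RR^d,\ y_1=1\}.
\]
We show that algorithms of type $(d-1,M)$ cannot distinguish two very
close values of $F$, even if these values are known in advance.

Let $x=x(G)$ be the minimizing vector and $r=r(G)=Gx$. Both are non-zero
and depend smoothly on $G$, and $Ax=Fe_1$. The matrix
$\Gamma=A^{-1}-xx^*/F$ satisfies $\Gamma e_1=0$ and
$\Gamma A=\id-xe_1^*$. We differentiate $Ax=Fe_1$ in a direction $Z$,
apply $\Gamma$ and use that the first entry of $x$ is constant. Together
with $r=Gx$ and $F=\scp{Ax}{x}$ this gives
\begin{equation}
  \label{eq:derivatives}
  \begin{gathered}
    x'[Z]=-\Gamma(Z^*r+G^*Zx),\qquad r'[Z]=Zx+Gx'[Z],\\
    F'[Z]=2\scp{r}{Zx}.
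  \end{gathered}
\end{equation}
We fix a closed ball $\Omega$ of injective matrices with center $G_0$ and
put
\[
\varphi=F(G_0)>0,\qquad
S_\delta=\{G\in\Omega\ :\ |F(G)-\varphi|\leq2\delta\}.
\]
The gradient $2rx^*$ of $F$ does not vanish on $\Omega$, so
Lemma~\ref{lem:volume} yields
\begin{equation}
  \label{eq:slab}
  \PP(G\in S_\delta)\leq C\delta.
\end{equation}
Given an algorithm, we define
\[
x^k=P_{V_k^\perp}x,\qquad r^k=P_{W_k^\perp}r,\qquad
\lambda_k=\min\{\norm{x^k},\norm{r^k}\}.
\]
The gradient of $F$ along $L_k$ is $2r^k(x^k)^*$. The next lemma says
that no algorithm can make it small on a substantial part of the slab
$S_\delta$, however thin the slab is.

\begin{lemma}
  \label{lem:transversal}
  For every $\omega>0$ and $0\leq k\leq d-1+M$ there is $\eta>0$ such
  that
  \[
  \PP(G\in S_\delta,\ \lambda_k<\eta)\leq\omega\delta
  \]
  for all $\delta>0$ and all deterministic algorithms of type $(d-1,M)$.
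\end{lemma}
\begin{proof}
  For $k=0$ this holds because $x$ and $r$ are bounded away from zero on
  $\Omega$. By induction it is enough to show that for every $\eta>0$
  and all sufficiently small $\eta'\in\,]0,\eta]$
  \begin{equation}
    \label{eq:step}
    \PP(G\in S_\delta,\ \lambda_k\geq\eta,\ \lambda_{k+1}<\eta')
    \leq C_\eta\,\delta\eta',
  \end{equation}
  where neither $C_\eta$ nor the range of $\eta'$ depends on $\delta$ or
  on the algorithm.

  We condition on the first $k$ answers, which fixes $L_k$, $V_{k+1}$ and
  $W_{k+1}$. We will find a function $l$ such that $|l|<\eta'$ on the
  event in~\eqref{eq:step} and such that the derivative of $(F,l)$ along
  $L_k$ has rank two there. In what follows, $c>0$ and the constants in
  $\bigO(\cdot)$ depend only on $\Omega$. At a point of the event, the
  direction $Z_1=r^k(x^k)^*\in L_k$ satisfies
  \[
  F'[Z_1]=2\norm{r^k}^2\norm{x^k}^2\geq2\eta^4.
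  \]

  Assume first that the next query is made to $G$. Then $r^{k+1}=r^k$,
  so that $\norm{x^{k+1}}<\eta'$ on the event. Since
  $\dim V_{k+1}\leq d-1$, we can fix a unit vector $w\perp V_{k+1}$. The
  function $l(G)=\scp{x(G)}{w}$ satisfies $|l|<\eta'$ on the event. For
  $Z_2=r^kw^*\in L_k$ we obtain from~\eqref{eq:derivatives}
  \[
  F'[Z_2]=2\norm{r^k}^2\,l,\qquad
  l'[Z_2]=-\norm{r^k}^2\scp{w}{\Gamma w}+\bigO(\eta'),
  \]
  and $\scp{w}{\Gamma w}=\scp{w}{A^{-1}w}-l^2/F\geq c-\bigO(\eta')$.

  Assume now that the next query is made to $G^*$, so that
  $\norm{r^{k+1}}<\eta'$ on the event. Since $\dim W_{k+1}\leq M$, we can
  fix $d+1$ orthonormal vectors in $W_{k+1}^\perp$. The projection
  $GA^{-1}G^*$ has trace $d$. Hence, for every $G\in\Omega$ one of these
  vectors $w$ satisfies
  \[
  \scp{w}{G\Gamma G^*w}\leq\scp{w}{GA^{-1}G^*w}\leq\tfrac{d}{d+1}.
  \]
  We cover the event by the corresponding $d+1$ parts and treat each part
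  with its own fixed $w$. The function $l(G)=\scp{r(G)}{w}$ satisfies
  $|l|<\eta'$ there, and for $Z_2=w(x^k)^*\in L_k$ we obtain
  \[
  F'[Z_2]=2\norm{x^k}^2\,l,\qquad
  l'[Z_2]=\norm{x^k}^2\bigl(1-\scp{w}{G\Gamma G^*w}\bigr)+\bigO(\eta').
  \]

  In both cases $F'[Z_2]=\bigO(\eta')$ and
  $|l'[Z_2]|\geq c\eta^2-\bigO(\eta')$. For small $\eta'$ it follows that
  \[
  \bigl|F'[Z_1]\,l'[Z_2]-F'[Z_2]\,l'[Z_1]\bigr|\geq c\eta^6.
  \]
  The matrices $Z_1,Z_2$ and the first two derivatives of $F$ and $l$ are
  bounded in terms of $\Omega$. So the second singular value of
  $(F,l)'|_{L_k}$ is bounded from below in terms of $\eta$ and $\Omega$.
  We apply Lemmas~\ref{lem:block} and~\ref{lem:volume} with
  $E=[\varphi-2\delta,\varphi+2\delta]\times[-\eta',\eta']$ and see that
  the conditional probability of the event is at most
  $C_\eta\delta\eta'$. Taking expectations gives~\eqref{eq:step}.
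\end{proof}

Now we define two distributions on the slab. Let $\chi\geq0$ be a smooth
function with support in the interior of $\Omega$ and $\chi(G_0)>0$. For
$\tau\in\,]0,1]$ let $\psi\geq0$ be a smooth function with support in
$[-\tau,\tau]$ and $\psi(0)>0$. For $t\in[0,1]$ we set
\[
f_t(G)=\chi(G)\,\psi(\rho_t(G)),\qquad
\rho_t(G)=\frac{\varphi-F(G)}{\delta}-t,
\]
and $f_t=0$ outside $\Omega$. Then $f_t$ vanishes outside $S_\delta$.
Using $F$ as one of the local coordinates near $G_0$ we find $c_0>0$ with
\begin{equation}
  \label{eq:mass}
  \EE f_t\geq c_0\delta\quad
  \text{for all }t\in[0,1]\text{ and all small }\delta.
\end{equation}
Let $\PP_t$ be the probability measure with density $f_t/\EE f_t$ with
respect to the Gaussian measure. It is concentrated on the matrices
$G\in\Omega$ with
\begin{equation}
  \label{eq:support}
  \Bigl|\frac{\varphi-F(G)}{\delta}-t\Bigr|\leq\tau.
\end{equation}

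\begin{theorem}
  \label{thm:tv}
  Fix $\tau$, $\chi$ and $\psi$. As $\delta\to0$, the total variation
  distance between the laws of the answers under $\PP_0$ and under
  $\PP_1$ tends to zero, uniformly over all deterministic algorithms of
  type $(d-1,M)$.
\end{theorem}
\begin{proof}
  Let $k=d-1+M$, let $\omega>0$ and take $\eta$ from
  Lemma~\ref{lem:transversal}. Choose a smooth function
  $\beta:\RR\to[0,1]$ which is $0$ below $\eta^2$ and $1$ above
  $2\eta^2$. We condition on all answers and denote by $\nabla$ and
  $\Div$ the gradient and the divergence along $L_k$. With $\beta$
  evaluated at $\norm{\nabla F}$ we split
  \[
  \partial_tf_t=-\chi(1-\beta)\,\psi'(\rho_t)-\chi\beta\,\psi'(\rho_t)
  =:T_1+T_2.
  \]
  Since $\norm{\nabla F}=2\norm{r^k}\norm{x^k}\geq2\lambda_k^2$, the term
  $T_1$ vanishes unless $G\in S_\delta$ and $\lambda_k<\eta$. Hence
  $\EE|T_1|\leq C_0\omega\delta$ with
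  $C_0=\norm[\infty]{\chi}\norm[\infty]{\psi'}$.

  The vector field $Y=\chi\beta\,\nabla F/\norm{\nabla F}^2$ is smooth on
  the affine space of matrices which are consistent with the answers. It
  is supported in $\Omega$, and $Y$ and $\Div Y$ are bounded
  independently of $\delta$, of the algorithm and of the answers. We have
  $T_2=\delta\scp{\nabla(\psi\circ\rho_t)}{Y}$. By Lemma~\ref{lem:block}
  and Gaussian integration by parts,
  \[
  \EE[T_2\mid\text{answers}]
  =\delta\,\EE\bigl[\psi(\rho_t)\bigl(\scp{G^{(k)}}{Y}-\Div Y\bigr)
  \bigm|\text{answers}\bigr].
  \]
  The integrand on the right is bounded by a constant and vanishes
  outside $S_\delta$. Let $E$ be any event which is determined by the
  answers. Then~\eqref{eq:slab} gives
  $|\EE[\one_ET_2]|\leq C_\eta\delta^2$, and integration over $t$ leads
  to
  \[
  |\EE[\one_Ef_1]-\EE[\one_Ef_0]|\leq C_0\omega\delta+C_\eta\delta^2.
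  \]
  We use this for $E$ and for the whole space and obtain
  from~\eqref{eq:mass}
  \[
  |\PP_1(E)-\PP_0(E)|\leq\tfrac{2}{c_0}(C_0\omega+C_\eta\delta).
  \]
  The claim follows by letting first $\delta$ and then $\omega$ tend to
  zero.
\end{proof}

\section{Lower bounds for $\ell^1$-minimization}
\label{sec:lower}

We now return to problem~\eqref{eq:problem}. Dividing $g$ and $\alpha$ by
$\norm{g}$ only rescales the minimizers, so we assume $\norm{g}=1$. Let
$m\geq1$. By~\eqref{eq:m} there are a set $I$ with $|I|=m$ and numbers
$\gamma>\alpha$ and $\nu>0$ with $\gamma\norm[X]{\one_I}=1-2\nu$. We
identify the sequences supported in $I$ with $\RR^m$ and write $\one$ for
$\one_I$.

Let $H_0\subset H$ be a finite dimensional subspace which contains $g$.
We call a linear map $K_0:\RR^m\to H_0$ \emph{admissible} if it is
injective and $\norm[X]{K_0^*h}\leq(1-\nu)\norm{h}$ for all $h\in H_0$.
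Every injective map which is close enough to $\gamma g\one^*$ is
admissible. We fix orthonormal vectors $h_i\in H_0^\perp$ and extend
$K_0$ to $\ell^2$ by
\begin{equation}
  \label{eq:extension}
  Ku=K_0(u|_I)+\sum_{i\notin I}\frac{\nu\,2^{-i}}{1+\norm[X]{e_i}}\,
  u_ih_i.
\end{equation}
For admissible $K_0$ this operator is compact, injective and belongs to
$\KK$. In particular it has the FBI property. The unique minimizer
$\bar u$ of $\Psi$ vanishes outside $I$. A query to $K$ or $K^*$ can be
answered by one query to $K_0$ or $K_0^*$, respectively.

On $\RR^m$ the quadratic function
\begin{equation}
  \label{eq:quadratic}
  Q(u)=\tfrac12\norm{K_0u-g}^2+\alpha\scp{\one}{u}
\end{equation}
satisfies $Q\leq\Psi$, with equality for non-negative $u$. Hence, if the
minimizer of $Q$ has positive entries, it equals $\bar u$.

\subsection{Exact minimizers}
\label{sec:exact}

First we show that the number $m$ in Theorem~\ref{thm:upper} cannot be
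lowered.

\begin{theorem}
  \label{thm:exact}
  Let $m\geq1$ and $M\geq0$. For every randomized algorithm of type
  $(m-1,M)$ there is a compact injective $K\in\KK$ such that
  $\hat u\neq\bar u$ almost surely.
\end{theorem}
\begin{proof}
  Let $D=M+m+1$ and identify $H_0$ with $\RR^D$. For injective
  $G\in\RR^{D\times m}$ let $y=y(G)$ be the minimizer
  of~\eqref{eq:quadratic} with $K_0=G$, i.e.
  \begin{equation}
    \label{eq:normal}
    G^*(g-Gy)=\alpha\one.
  \end{equation}
  If $J$ is an isometry from $\RR^m$ into $H_0\cap g^\perp$ and
  $\epsilon>0$ is small, then $G=\gamma g\one^*+\epsilon J$ has a
  neighborhood of admissible matrices, and
  $y(G)=(\gamma-\alpha)(m\gamma^2+\epsilon^2)^{-1}\one$ has positive
  entries. So there is a non-empty open set of admissible matrices for
  which $\bar u=y(G)$. By Fubini's theorem it is enough to prove that,
  for Gaussian $G$, a deterministic algorithm of type $(m-1,M)$ returns
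  $y(G)$ with probability zero.

  We add $G^*g$ as a first query. In the notation of
  Section~\ref{sec:block} we then have $g\in W_k$ for $k\geq1$, and
  always $\dim W_k^\perp\geq m$ and $\dim V_k\leq m-1$. By
  Lemma~\ref{lem:block}, conditionally on $k$ answers, $P_{W_k^\perp}G$
  maps an orthonormal basis of $V_k^\perp$ to independent standard
  Gaussian vectors in $W_k^\perp$. They are almost surely linearly
  independent modulo the known space $P_{W_k^\perp}GV_k$. Hence, almost
  surely,
  \begin{equation}
    \label{eq:preimage}
    Gu\in W_k\quad\text{implies}\quad u\in V_k.
  \end{equation}

  Next we show by induction that $y\notin V_k$ almost surely. For $k=0$
  this holds because $G^*g\neq\alpha\one$ almost surely. A query to $G^*$
  does not change $V_k$. So let query $k+1$ be made to $G$, in which case
  $W_{k+1}=W_k$, and condition on the first $k+1$ answers. They determine
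  the minimizer $\tilde y$ of $Q$ on $V_{k+1}$ and the vector
  $g-G\tilde y$. Fix a unit vector $w\perp V_{k+1}$. If $y\in V_{k+1}$,
  then $y=\tilde y$, and~\eqref{eq:normal} gives
  \[
  \scp{Gw}{g-G\tilde y}=\alpha\scp{\one}{w}.
  \]
  If $g-G\tilde y\notin W_{k+1}$, the left hand side is a non-degenerate
  Gaussian variable and the equation has probability zero. Otherwise
  $G\tilde y\in W_k$, and by~\eqref{eq:preimage} the equality
  $y=\tilde y$ implies $y\in V_k$ up to a null set. This has probability
  zero by the induction hypothesis.

  Finally, let $k$ be the total number of queries and condition on all
  answers, which fixes the output $\hat u\in\RR^m$. We have just seen
  that $y=\hat u\in V_k$ has probability zero. If $\hat u\notin V_k$,
  then $G\hat u$ is a fixed vector plus a non-degenerate Gaussian vector
  in $W_k^\perp$. By~\eqref{eq:normal}, $\hat u=y$ requires
  $\norm{G\hat u}^2-\scp{g}{G\hat u}+\alpha\scp{\one}{\hat u}=0$, and
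  this again has probability zero.
\end{proof}

\subsection{Approximate minimizers}
\label{sec:approx}

We now use one additional variable to amplify a small change of the
function $F$ from Section~\ref{sec:distance}. The change moves the
minimizer from a nearly constant vector to nearly a single spike.

\begin{theorem}
  \label{thm:approx}
  Let $m\geq2$ and $M\geq0$. For every randomized algorithm of type
  $(m-2,M)$ there is a compact injective $K\in\KK$ with $\bar u\neq0$ and
  \[
  \EE\norm[2]{\hat u-\bar u}>
  \Bigl(1-\frac1{\sqrt m}\Bigr)\norm[2]{\bar u}.
  \]
\end{theorem}
\begin{proof}
  We use Section~\ref{sec:distance} with $d=m-1$. Let $p_0=\one/m$ and
  let $p_1\neq p_0$ be a vector in $\RR^m$ with positive entries and
  $\scp{\one}{p_1}=1$. Let $J$ be an isometry from $\RR^{m-2}$ onto the
  orthogonal complement of $\one$ and $p_1-p_0$. For $\tau\in\,]0,1]$ we
  introduce linear coordinates $(a,b,z)\in\RR\times\RR\times\RR^{m-2}$ on
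  $\RR^m$ by
  \[
  u=a\,p_0+b\,(p_1-p_0)+\tau Jz.
  \]
  Note that $a=\scp{\one}{u}$. We identify $H_0$ with
  $\RR\times\RR^D\times\RR$ such that $g=(1,0,0)$. With
  $\delta'=\delta/(\varphi+\varphi^2)$ and $\epsilon>0$ we define for
  $G\in\Omega$
  \[
  K_0u=\Bigl(\gamma a,\ \
  \epsilon\,G\begin{pmatrix}a+\delta'b\\ z\end{pmatrix},\ \
  \epsilon\,(a-\varphi\delta'b)\Bigr).
  \]
  If $K_0u=0$, we get successively $a=0$, $b=0$ and $z=0$. So $K_0$ is
  injective, and for fixed $\tau$ and $\delta$ and small $\epsilon$ it is
  admissible for all $G\in\Omega$. A query to $K_0$ or $K_0^*$ can be
  answered by one query to $G$ or $G^*$. For each value of the seed, the
  given algorithm, applied to the extension~\eqref{eq:extension}, is
  therefore a deterministic algorithm of type $(d-1,M)$ for $G$.

  We calculate the minimizer of $Q$. For fixed $a$ and $b$, the optimal
  $z$ consists of the last $d-1$ entries of $(a+\delta'b)\,x(G)$, and the
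  resulting value of $Q$ is
  \[
  \tfrac12(\gamma a-1)^2+\alpha a+\tfrac{\epsilon^2}{2}
  \bigl[F\,(a+\delta'b)^2+(a-\varphi\delta'b)^2\bigr],\qquad F=F(G).
  \]
  Minimization over $b$ gives
  \[
  b=a\,\frac{\varphi-F}{\delta}\,
  \frac{\varphi+\varphi^2}{F+\varphi^2}.
  \]
  The square bracket then equals $c_Fa^2$ with $0\leq c_F\leq F+1$, and
  hence $a=(\gamma-\alpha)/(\gamma^2+\epsilon^2c_F)$. We put
  $R=(\gamma-\alpha)/\gamma^2>0$. If $t\in\{0,1\}$ and $G\in\Omega$
  satisfies~\eqref{eq:support}, then $b/a=t+\bigO(\tau+\delta)$ and
  $z/a=\bigO(1)$. So the minimizer of $Q$ is
  \[
  R\bigl(p_t+\bigO(\tau+\delta+\epsilon^2)\bigr),
  \]
  with a constant which does not depend on $G$, $\tau$, $\delta$ or
  $\epsilon$.

  Let $\zeta>0$ be smaller than all entries of $p_0$ and $p_1$. We choose
  first $\tau$, then $\delta$ and then $\epsilon$ so small that the
  following holds. All maps $K_0$ are admissible, the total variation
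  distance in Theorem~\ref{thm:tv} is at most $\zeta$, and
  $\PP_t$-almost surely the minimizer of $Q$ has distance at most
  $\zeta R$ from $Rp_t$. It is possible to choose $\epsilon$ last because
  Theorem~\ref{thm:tv} is uniform in the algorithm. The minimizer of $Q$
  then has positive entries and equals $\bar u$.

  Assume that the claim is false and put $\kappa=1-m^{-1/2}$. Let $\EE_t$
  denote the expectation over the seed and over $G$ with law $\PP_t$.
  Then
  \[
  \EE_t\norm{\hat u-Rp_t}\leq\kappa R(\norm{p_t}+\zeta)+\zeta R
  \leq R(\kappa\norm{p_t}+2\zeta),\qquad t=0,1.
  \]
  The two laws of $\hat u$ have total variation distance at most $\zeta$,
  so their minimum has mass at least $1-\zeta$. We integrate the triangle
  inequality $R\norm{p_1-p_0}\leq\norm{\hat u-Rp_0}+\norm{\hat u-Rp_1}$
  against this minimum and obtain
  \[
  (1-\zeta)\norm{p_1-p_0}\leq\kappa(\norm{p_0}+\norm{p_1})+4\zeta.
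  \]
  Now we let $\zeta\to0$ and afterwards $p_1\to(1,0,\dots,0)$. This gives
  \[
  \kappa\geq\frac{\sqrt{1-1/m}}{1+m^{-1/2}}
  =\frac{\kappa}{\sqrt{1-1/m}}>\kappa,
  \]
  a contradiction.
\end{proof}

\begin{remark}[Uniform linear convergence]
  \label{rem:linear}
  Consider a method which starts at $u^0=0$ and applies $K$ at most $j$
  times and $K^*$ a bounded number of times per step. Suppose that
  $\norm{u^n-\bar u}\leq Cq^n\norm{\bar u}$ holds with the same $C$ and
  $q$ for all $K\in\KK$ with the FBI property. For $m\geq2$,
  Theorem~\ref{thm:approx} gives
  \[
  Cq^{\lfloor(m-2)/j\rfloor}>1-m^{-1/2}.
  \]
  A uniform $Q$-linear factor corresponds to $C=1$, and for fixed $j$ it
  has to satisfy $1-q=\bigO(m^{-3/2})$. Methods with inner loops of
  variable length, such as the one in~\cite{lorenz}, are covered as well:
  we interrupt them before the $(m-1)$-st application of $K$ and return
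  the current iterate.
\end{remark}

\begin{remark}[The proximal-point iteration]
  \label{rem:ppa}
  With exactly solved subproblems and a fixed sequence of proximal
  parameters, the algorithm from~\cite{lorenz} is the proximal-point
  iteration. It has no bound on the number of steps in terms of $m$. To
  see this for $m\geq2$, keep only two indices of $I$ and let
  $K_0u=\gamma(u_1+u_2)g+\epsilon u_2h$ with a unit vector $h\perp g$.
  For $\epsilon>0$ the minimizer is $(R,0)$. For $\epsilon=0$ the
  iterates starting at zero have two equal entries by symmetry, and each
  iterate depends continuously on $\epsilon$. So after any fixed number
  of steps the supremum of the relative error over the injective
  operators in $\KK$ is at least $1/\sqrt2$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

In terms of operator applications, linear convergence for
$\ell^1$-minimization can be improved to termination after the number $m$
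from~\eqref{eq:m}, without any injectivity assumption. This number is
optimal, and it is attained by the homotopy method with stored columns.
With two applications fewer, no parameter rule, inner solver or
randomization guarantees a relative error of $1-m^{-1/2}$ or less for all
operators in the class which have the FBI property.

The results have a limited scope in three respects. First, we count only
applications of the operator, in exact arithmetic. We do not bound the
remaining work in Algorithm~\ref{alg:homotopy}, which follows a path that
may have very many pieces~\cite{mairalyu}. Second, the operators in
Theorem~\ref{thm:approx} are badly conditioned on the support of the
minimizer. The theorem does not exclude fast convergence under a
quantitative injectivity assumption, nor fast decay of the functional
value. Finally, for exactly $m-1$ applications we have shown that the
worst-case error is positive, but we have not determined its size.

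\end{document}
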